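# Uniform Ergodic Theorems Under VC Entropy Conditions Without Stationarity or Mixing

Claude

*Autonomous unpublished manuscript*

Peskir and Yukich proved uniform ergodic theorems for absolutely regular sequences under the condition $w_nE\log N_n(\varepsilon)=o(n)$, where $N_n(\varepsilon)$ is the entropy number of the observed sample and $w_n$ is a mixing time. We show that the weight may instead measure the information which an observation carries about its past. Consider a countable, uniformly bounded function class and any random sequence in a standard Borel space. Suppose that the conditional log-densities are at most of order $w_n=o(n)$, outside a negligible proportion of times, and that $w_n\log N_n(\varepsilon)=o(n)$ for all $\varepsilon>0$. Then the averages, centered at their conditional means, tend to zero uniformly and almost surely. The same holds for non-random centering if the individual functions obey a common exponential bound. The proof rests on a maximal inequality of optimal order which involves only the shattering numbers of the observed sample. For absolutely regular sequences it removes both the weight and the mixing rate: convergence holds in mean, and almost surely if the sequence is stationary or $\sum\beta_k/k<\infty$.

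*AMS subject classifications.* Primary 60F15, 37A30. Secondary 60G42, 60E15.
*Key words and phrases:* Uniform ergodic theorems, random entropy, shattering, tangent sequences, absolute regularity.

## 1. Introduction

Let $\{X_i\}_{i\ge1}$ be random variables with values in a standard Borel space $(S,\mathcal S)$, for instance the iterates $T^{i-1}(g)$ of a function under an operator. Let $\mathcal F$ be a non-empty countable class of measurable maps from $S$ into $[0,1]$. We ask when the uniform ergodic theorem

$$\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\big(f(X_i)-Ef(X_i)\big)\Big|\longrightarrow0\tag{1.1}$$

or its analogue with conditional expectations follows from the size of $\mathcal F$ *on the observed sample*.

This size is measured by the entropy number $N_n(\varepsilon)$, the minimal number of open sup-norm balls of radius $\varepsilon$ covering $\{(f(X_1),\dots,f(X_n)):f\in\mathcal F\}$. For i.i.d. variables, Vapnik and Chervonenkis [20] showed that (1.1) is equivalent to $E\log N_n(\varepsilon)=o(n)$ for all $\varepsilon>0$. The following extension uses the coefficients $\beta_k$ of absolute regularity, recalled in section 4.

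**Theorem 1.1 (Peskir and Yukich [17]).** *Let $w_n=o(n)$ be positive integers such that for all $\varepsilon>0$:*

$$w_n\,E\log N_n(\varepsilon)/n\longrightarrow0.\tag{1.2}$$

*If the sequence is stationary and $n\beta_{w_n}/w_n\to0$, then (1.1) holds a.s. Without stationarity, (1.1) holds in probability if $n\beta_{w_n}\to0$.*

Other work under absolute regularity includes Yu [21] and, for non-stationary sequences, Barrera and Gobet [2]. Nobel and Dembo [16] transferred uniform laws from i.i.d. to stationary absolutely regular sequences. For stationary ergodic sequences, mixing was removed by Adams and Nobel [1] for VC classes, and by van Handel [12] for universal Glivenko-Cantelli classes.

For arbitrary sequences one centers at conditional means. Rakhlin, Sridharan and Tewari [18] characterized the classes for which the resulting law holds for every process. Closest to our setting is the work of Haghtalab, Roughgarden and Shetty [11] on conditional densities bounded by $e^\kappa$. For classes of VC dimension $d$ they bound the related average regret by $\sqrt{\kappa d/n}$, up to logarithmic factors. Extensions to real-valued classes and weaker density conditions appear in [7,8,9]. These results measure $\mathcal F$ in the worst case, on auxiliary independent samples, or on trees of alternative histories. Condition (1.2) gives no direct control of such quantities.

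*The main results of this paper (Theorems 2.1, 2.2 and 3.1) show that a weighted entropy condition on the observed sample suffices without stationarity or mixing, if the weight bounds the order of the conditional log-densities.* Section 2 treats conditional centering. Section 3 treats non-random centering, given an exponential bound for individual functions. Section 4 recovers and strengthens Theorem 1.1, and section 5 shows that the weight is optimal when the condition is expressed by shattering numbers. We consider bounded classes only, and do not claim that our conditions are necessary for each individual process.

The key step is Lemma 2.4, which shows that a thin random part of a tangent sequence shatters little more than the observed sample. We combine it with known devices: sample compression [14], one-inclusion prediction [13,3], Schapire's majority of three [19], chaining, and Marton's conditioning argument [15].

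## 2. The VC law of large numbers for arbitrary sequences

Let $\{X_i\}_{i\ge1}$ be adapted to a filtration $\{\mathcal A_i\}_{i\ge0}$, and let $\nu_i$ be the conditional law of $X_i$ given $\mathcal A_{i-1}$. Writing $\nu f=\int f\,d\nu$, put:

$$D_n=\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\big(f(X_i)-\nu_if\big)\Big|.$$

Fix any non-random probability measures $Q_i$ on $S$. Let $r_i$ be an $\mathcal A_{i-1}\otimes\mathcal S$-measurable density of $\nu_i$ with respect to $Q_i$, with value $\infty$ on the singular part. Thus $\nu_i\le cQ_i$ on $\{r_i\le c\}$, and $\nu_i\ge cQ_i$ on $\{r_i>c\}$. Define:

$$\tau_n(\kappa)=\frac1n\,\#\{i\le n: r_i(X_i)>e^\kappa\}.$$

Given integers $1\le l\le m$, call a finite set $V\subset S$ *shattered at level $l$* if for every $V'\subset V$ some $f\in\mathcal F$ satisfies $f\ge l/m$ on $V'$ and $f\le(l-1)/m$ on $V\setminus V'$. The *shattering number* $v_n(m)$ is the largest size of a subset of $\{X_1,\dots,X_n\}$ shattered at some level. Functions belonging to different sets $V'$ differ by at least $1/m$ at some point of $V$, so:

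$$v_n(m)\le\log_2N_n\big(1/(2m)\big).\tag{2.1}$$

**Theorem 2.1.** *Let $w_n\ge1$ be non-random, with $w_n=o(n)$. Then $D_n\to0$ a.s. on the event where both of the following hold:*

$$\lim_{K\to\infty}\limsup_{n\to\infty}\tau_n(Kw_n)=0,\tag{2.2}$$

$$w_n\,v_n(m)/n\longrightarrow0\quad\text{for all }m\ge1.\tag{2.3}$$

*Condition (2.3) holds in particular if $w_n\log N_n(\varepsilon)/n\to0$ for all $\varepsilon>0$.*

**Theorem 2.2.** *There is a universal constant $C$ such that for all $n,m\ge1$ and $\kappa\ge1$:*

$$ED_n\le C\sqrt{\frac{\kappa\,(1+Ev_n(m))}{n}}+\frac{20}m+2E\tau_n(\kappa).\tag{2.4}$$

*For classes of indicators one may take $m=1$ and omit the term $20/m$.*

**Remarks.**

1. For independent variables with the natural filtration, take $Q_i$ to be the law of $X_i$ and $w_n=1$. This gives the classical unweighted condition.

2. If $X_i$ has at most $e^{w_i}$ possible values and $w_i$ is non-decreasing, then (2.2) holds with $Q_i$ uniform. This covers any dynamical system observed with finite, growing precision.

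3. Let $I_n=\sum_{i\le n}E\,\mathrm{KL}(\nu_i\|Q_i)$, where KL denotes relative entropy. When $Q_i$ is the law of $X_i$, the summand is the mutual information between $X_i$ and its past. Since $\sum_{i\le n}E\log^+r_i(X_i)\le I_n+n$, we have $E\tau_n(\kappa)\le(1+I_n/n)/\kappa$. Hence (1.2) implies $ED_n\to0$ with the weight $w_n=1+I_n/n$, provided $w_n=o(n)$.

4. The hypotheses do not imply a uniform law for independent variables with the same marginals. Let $X_i$ consist of the first $w_i=\lceil2\log_2(i+1)\rceil$ digits of one fair coin sequence, and let $\mathcal F$ be the indicators of finite sets of words. Then (2.2) holds and $v_n(m)\le w_n$. For independent variables with these laws, the sample has empirical mass one, but mass at most $2^{-w_i/2}$ under the $i$-th law.

We begin with some preliminary results. In Lemmas 2.3–2.6, $n$ and $\kappa\ge1$ are fixed, and we assume:

$$\nu_i\le e^\kappa Q_i\quad\text{a.s. for }i\le n.\tag{2.5}$$

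On an enlarged space let $X_1',\dots,X_n'$ be a *tangent sequence*: given $\mathcal A_n$, these variables are independent with laws $\nu_1,\dots,\nu_n$. Put $\mathcal B_i=\mathcal A_i\vee\sigma(X_1',\dots,X_i')$. Given $\mathcal B_{i-1}$, the variables $X_i$ and $X_i'$ are independent with common law $\nu_i$. Write:

$$U=\{1,\dots,n\}\times\{0,1\},\qquad Z_{(i,0)}=X_i,\qquad Z_{(i,1)}=X_i',$$

$$Z_b=(Z_u)_{u\in b},\qquad\nabla_ig=g(X_i)-g(X_i'),\qquad\varphi(x)=x-x^2/2.$$

We call $i$ the *time* of $(i,0)$ and $(i,1)$. The first lemma concerns functions described by a few of the points $Z_u$, which may be chosen with hindsight.

**Lemma 2.3.** *Let $\Lambda$ be a set with at most $2^7$ elements. For each $b\subset U$ and $\lambda\in\Lambda^b$ fix a bounded measurable function $\Gamma_{b,\lambda}$ on $S^b\times S$. Let $A\subset U$ be a random set independent of $\mathcal B_n$. Let $B\subset A$ and $\lambda_*\in\Lambda^B$ be arbitrary random elements, and put $g=\Gamma_{B,\lambda_*}(Z_B;\cdot)$. Then for all $\theta\in\mathbf R$ and $0<q\le1$:*

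$$E\sum_{i=1}^n\varphi(\theta\nabla_ig)\le qE|A|+\big(\kappa+6+\log(1/q)\big)E|B|.$$

**Proof.** Fix $(b,\lambda)$, and let $\bar b$ be the set of times occurring in $b$. For $z\in S^b$ put:

$$Y_k(z)=\exp\sum_{i\le k,\ i\notin\bar b}\varphi\big(\theta\nabla_i\Gamma_{b,\lambda}(z;\cdot)\big).$$

Form $T_k$ from $Y_k(z)$ as follows. For each $u\in b$ of time at most $k$, substitute $z_u=Z_u$ and multiply by $e^{-\kappa}$. For each $u\in b$ of time $i>k$, integrate $z_u$ against $Q_i$.

Then $T_0=1$, and $\{T_k\}$ is a supermartingale for $\{\mathcal B_k\}$. For $k\in\bar b$ this follows from (2.5), since $Y_k=Y_{k-1}$. For $k\notin\bar b$ it follows from Fubini's theorem, the conditional symmetry of $(X_k,X_k')$, and the inequality $e^{-x^2/2}\cosh x\le1$, as in [10].

Let $H_{b,\lambda}=\sum_{i\le n}\varphi(\theta\nabla_i\Gamma_{b,\lambda}(Z_b;\cdot))$. From $ET_n\le1$ and $\varphi\le1/2$ we get $Ee^{H_{b,\lambda}}\le e^{(\kappa+1/2)|b|}$. Since $2^7e^{1/2}\le e^6$ and $A$ is independent of $\mathcal B_n$:

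$$E\Big(e^{-q|A|}\sum_{b\subset A}\sum_{\lambda\in\Lambda^b}(qe^{-\kappa-6})^{|b|}e^{H_{b,\lambda}}\Big)\le E\big(e^{-q|A|}(1+q)^{|A|}\big)\le1.$$

Keep only the term $(B,\lambda_*)$ and apply Jensen's inequality. □

Let $\mathcal G$ be a non-empty countable class of measurable maps from $S$ into $[0,1]$. For a finite family $V$ of points, let $v(V)$ be the largest size of a subset of $V$ on which $\mathcal G$ realizes every pattern of zeros and ones. Adding a point increases $v$ by $0$ or $1$.

Let $A_{s,t}\subset U$ contain each $(i,0)$ with probability $s$ and each $(i,1)$ with probability $t$, independently of each other and of $\mathcal B_n$. Put $G(s,t)=Ev(Z_{A_{s,t}})$.

**Lemma 2.4.** *For $0\le t\le1/14$ we have:*

$$G(t,t)\le Ev(X_1,\dots,X_n)+224\,t^2\kappa n.$$

**Proof.** Let $s_1,s_2\le1/2$ and $A=A_{s_1,s_2}$. Define $g(x)=v(Z_A,x)-v(Z_A)\in\{0,1\}$, and note that $g(Z_u)=0$ for $u\in A$. Differentiating the polynomial $G$ in each inclusion probability (Russo's formula) gives:

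$$\partial_1G=\frac1{1-s_1}\sum_iEg(X_i),\qquad\partial_2G=\frac1{1-s_2}\sum_iEg(X_i').$$

Apply Lemma 2.3 with $B=A$, $q=1$ and $\theta=-1$. Since $\varphi(-\nabla_ig)\ge\frac12g(X_i')-\frac32g(X_i)$, we obtain:

$$\sum_iEg(X_i')\le3\sum_iEg(X_i)+16(s_1+s_2)\kappa n.$$

Therefore $\partial_2G\le6\,\partial_1G+32(s_1+s_2)\kappa n$. It follows that the derivative of $x\mapsto G(t+6x,t-x)$ on $[0,t]$ is at least $-224\,t\kappa n$. Finally, $G(7t,0)\le Ev(X_1,\dots,X_n)$. □

We next recall a theorem of Haussler, Littlestone and Warmuth [13]. *If $H\subset\{0,1\}^k$ has VC dimension $d$, then the graph joining the elements of $H$ which differ in exactly one coordinate can be oriented with all out-degrees at most $d$.*

Fix such an orientation for every $H$, and fix a Borel linear order on $S$. For finite $V\subset S$, let $H(V)$ be the set of zero-one patterns realized by $\mathcal G$ on $V$, with coordinates in increasing order. Given labels $y\in\{0,1\}^V$, define the *rule trained on $(V,y)$* as the following function $h$. On $V$ put $h=y$. For $x\notin V$, consider the elements of $H(V\cup\{x\})$ which extend $y$:

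- if there is none, put $h(x)=0$;
- if there is one, use its value at $x$;
- if there are two, use the value at $x$ of the head of the edge joining them.

The rule is jointly measurable, since $\mathcal G$ is countable. If $y\in H(V)$, then at most $v(V)$ points $x\in V$ are mislabelled by the rule trained on $V\setminus\{x\}$, because each such point gives an edge leaving $y$.

Let $W$ be an $\mathcal A_n$-measurable random element of $\mathcal G$, and put $U_0=\{u\in U:W(Z_u)\in\{0,1\}\}$.

**Lemma 2.5.** *Let $t\le1$, and let $p:U_0\to[0,t]$ be random. Let $\{\xi_u\}_{u\in U}$ be i.i.d. uniform on $[0,1]$ and independent of $(\mathcal B_n,p)$. Put $B=\{u\in U_0:\xi_u\le p(u)\}$. Let $h$ be trained on $Z_B$ with labels given by $W$, and let $\mathcal E=\{u\in U_0:h(Z_u)\ne W(Z_u)\}$. Then:*

$$E\sum_{u\in\mathcal E}p(u)\le G(t,t).$$

**Proof.** For $u\in U_0$, let $\chi_u$ indicate that the rule trained on $Z_{B\setminus\{u\}}$ errs at $Z_u$. If $u\in\mathcal E$, then $u\notin B$, so $\chi_u=1$. As $\chi_u$ does not depend on $\xi_u$:

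$$E\sum_{u\in\mathcal E}p(u)\le E\sum_{u\in U_0}p(u)\chi_u=E\sum_{u\in B}\chi_u\le Ev(Z_B).$$

The last step uses the property above; a point repeated in $Z_B$ causes no error. Finally, $B\subset\{u:\xi_u\le t\}$. □

**Lemma 2.6.** *Let $d>0$ satisfy $d\ge Ev(X_1,\dots,X_n)$, and put $\zeta=E|U\setminus U_0|$. Then, with a universal constant $C_0$:*

$$\Big|E\sum_{i=1}^n\big(W(X_i)-\nu_iW\big)\Big|\le C_0\sqrt{d\kappa n}+5\zeta.$$

**Proof.** The left side equals $|E\sum_i\nabla_iW|$ and is at most $n$. We may therefore assume that $R=\sqrt{d\kappa n}\le n$. Choose the integer $L\ge0$ with $4^L\le n/R<4^{L+1}$.

*Step 1.* We approximate $W$ by functions with short descriptions. Fix $0\le j\le L$, and put:

$$t=\frac{4^jd}{16n},\qquad t'=\frac{2^jd}{16n}.$$

Then $t'\le t\le\frac1{16}\sqrt{d/(\kappa n)}\le\frac1{16}$, so Lemma 2.4 gives $G(t,t)\le2d$.

Apply Lemma 2.5 three times, each time with fresh uniform variables. This gives samples $B_k$, rules $h_k$ and error sets $\mathcal E_k$ for $k=1,2,3$. We choose $p$ successively as follows.

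1. Take $p=t'$. Then $E|\mathcal E_1|\le2d/t'$.
2. Take $p=t$ on $\mathcal E_1$ and $p=t'$ elsewhere. Then $E|\mathcal E_1\cap\mathcal E_2|\le2d/t$ and $E|\mathcal E_2\setminus\mathcal E_1|\le2d/t'$.
3. Take $p=t$ on $\mathcal E_1\triangle\mathcal E_2$ and $p=0$ elsewhere. Then $E|\mathcal E_3\cap(\mathcal E_1\triangle\mathcal E_2)|\le2d/t$.

Let $g_j$ be the majority vote of $h_1,h_2,h_3$. On $U_0$ it errs only in $\mathcal E_1\cap\mathcal E_2$ or in $\mathcal E_3\cap(\mathcal E_1\triangle\mathcal E_2)$. Hence:

$$E\sum_{u\in U}|W-g_j|(Z_u)\le64\,n4^{-j}+\zeta,\tag{2.6}$$

$$E\big(|B_1|+|B_2|+|B_3|\big)\le4nt'+6dt/t'\le7\cdot2^jd.\tag{2.7}$$

With $g_{-1}=0$, inequality (2.6) also holds for $j=-1$.

*Step 2.* We estimate the increment $g=g_j-g_{j-1}$. Let $B$ be the union of the at most six samples involved, and let $A$ be the union of the corresponding sets $\{u\in U:\xi_u\le t\}$. Label each $u\in B$ by $W(Z_u)$ and by the list of samples containing it. Then $g$ has the form required in Lemma 2.3, where $\Gamma$ is set to zero if equal points carry conflicting values.

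We have $E|A|\le4^jd$, and $E|B|\le11\cdot2^jd$ by (2.7). Since $g^2=|g|$, inequality (2.6) gives:

$$\tfrac12E\sum_i(\nabla_ig)^2\le320\,n4^{-j}+2\zeta.$$

Lemma 2.3, with $q=2^{-j}$ and with both signs of $\theta$, now yields for every $\theta>0$:

$$\Big|E\sum_i\nabla_ig\Big|\le\theta\big(320\,n4^{-j}+2\zeta\big)+\frac{78(1+j)2^jd\kappa}{\theta}.$$

For $\theta=\theta_j=2^{3j/2}R/n$, the right side equals $(398+78j)2^{-j/2}R+2\theta_j\zeta$. Sum over $0\le j\le L$, noting that $\sum_{j\le L}\theta_j\le2$. By (2.6), the remainder $W-g_L$ contributes at most $256R+\zeta$. □

**Proof of Theorem 2.2.** Adjoin a point $\Delta$ to $S$, and put $f(\Delta)=0$ for all $f$. Let $\tilde X_i=X_i$ if $r_i(X_i)\le e^\kappa$, and $\tilde X_i=\Delta$ otherwise. The conditional law of $\tilde X_i$ satisfies:

$$\tilde\nu_i\le e^{\kappa+1}\tilde Q_i,\qquad\text{where }\tilde Q_i=(Q_i+\delta_\Delta)/2.\tag{2.8}$$

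This replacement changes $ED_n$ by at most $2E\tau_n(\kappa)$. It does not increase $v_n(m)$, since $\Delta$ belongs to no shattered set. Put $\Sigma(f)=\sum_i(f(\tilde X_i)-\tilde\nu_if)$ and $d=1+Ev_n(m)$.

Write $f=m^{-1}\sum_{l=1}^mf^{(l)}$, where $f^{(l)}=\min\{1,(mf-l+1)^+\}$. The class $\mathcal G_l=\{f^{(l)}:f\in\mathcal F\}$ realizes all zero-one patterns on a set exactly when that set is shattered at level $l$. At each point, at most one of the $f^{(l)}$ takes a value outside $\{0,1\}$.

Let $f_*$ be an $\mathcal A_n$-measurable random element of $\mathcal F$, and apply Lemma 2.6 to each $f_*^{(l)}$. The corresponding numbers $\zeta$ sum to at most $2n$, so:

$$|E\Sigma(f_*)|\le C_0\sqrt{2d\kappa n}+10n/m.$$

For indicators and $m=1$ the last term is absent. Since $\mathcal F$ is countable, the same bound holds for $E\sup\Sigma$ and $E\sup(-\Sigma)$. Finally, a fixed $f_0\in\mathcal F$ has $E\Sigma(f_0)=0$ and $E|\Sigma(f_0)|\le\sqrt n$. Subtracting $\Sigma(f_0)$ gives $E\sup|\Sigma|\le\sqrt n+E\sup\Sigma+E\sup(-\Sigma)$, and (2.4) follows. □

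Inequality (2.4) holds under every probability measure, so we may apply it after conditioning. Write $\|\nu-\nu'\|=\sup_J|\nu(J)-\nu'(J)|$.

**Lemma 2.7.** *Let $\eta>0$, and let $\Omega_n\in\mathcal A_n$ satisfy $P(\Omega_n)\ge e^{-\eta^2n}$. Denote by a bar the objects formed under $\bar P=P(\,\cdot\mid\Omega_n)$, with the same $Q_i$. Then:*

$$\frac1n\sum_{i=1}^n\bar E\|\bar\nu_i-\nu_i\|\le\eta,\qquad\bar E\bar\tau_n(\kappa+1)\le\bar E\tau_n(\kappa)+2\eta.$$

**Proof.** Put $L_i=P(\Omega_n\mid\mathcal A_i)/P(\Omega_n)$. The density of $\bar\nu_i$ with respect to $\nu_i$, evaluated at $X_i$, is $E(L_i\mid\mathcal A_{i-1},X_i)/L_{i-1}$. By Jensen's inequality:

$$\sum_i\bar E\,\mathrm{KL}(\bar\nu_i\|\nu_i)\le\sum_i\bar E\log(L_i/L_{i-1})\le\log\big(1/P(\Omega_n)\big)\le\eta^2n.$$

Pinsker's inequality and the Cauchy-Schwarz inequality give the first claim.

The set $J_i=\{\bar r_i>e^{\kappa+1},\ r_i\le e^\kappa\}$ satisfies $\nu_i(J_i)\le e^\kappa Q_i(J_i)\le\bar\nu_i(J_i)/e$. Hence $\bar\nu_i(J_i)\le2\|\bar\nu_i-\nu_i\|$, which gives the second claim. □

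**Proof of Theorem 2.1.** Given $\gamma>0$, choose $m$ and $\eta>0$ with $C\sqrt{2\eta}+20/m+7\eta<\gamma$. Fix an integer $K\ge1$, put $\kappa=Kw_n$, and let:

$$\Omega_n=\{D_n>\gamma,\ \tau_n(\kappa)\le\eta,\ \kappa(1+v_n(m))\le\eta n\}.$$

Suppose that $P(\Omega_n)\ge e^{-\eta^2n}$. Apply Lemma 2.7, and then Theorem 2.2 under $\bar P$ with $\kappa+1$. We get the contradiction:

$$\gamma\le\bar ED_n\le\eta+\bar E\bar D_n\le C\sqrt{2\eta}+20/m+7\eta.$$

Thus $\sum_nP(\Omega_n)<\infty$. Almost surely, for every $K$ only finitely many $\Omega_n$ occur. On the event (2.2)–(2.3) there is a $K$ for which the last two conditions defining $\Omega_n$ hold eventually. Hence $\limsup D_n\le\gamma$ a.s. on that event. Let $\gamma\downarrow0$ along a sequence. □

**Example 2.8.** Consider planar dynamics with rapidly vanishing noise:

$$X_i=T_i(X_1,\dots,X_{i-1})+\exp(-i^a)\,\xi_i,\qquad0<a<1.$$

Here the $T_i$ are arbitrary measurable maps into $[0,1]^2$, and the $\xi_i$ are i.i.d. uniform on $[0,1]^2$. With the natural filtration and $Q_i$ uniform on $[0,2]^2$, condition (2.2) holds for $w_n=n^a$.

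Let $\mathcal F$ be the indicators of convex polygons with rational vertices, a class of infinite VC dimension. A shattered set must be in convex position. Therefore $D_n\to0$ a.s. on the event that the largest subset of $\{X_1,\dots,X_n\}$ in convex position has $o(n^{1-a})$ points.

## 3. Uniform ergodic theorems with non-random centering

Let $c_n:\mathcal F\to[0,1]$ be non-random. For a dynamical system $c_n(f)$ may be the space average of $f$, and for an operator it may be $n^{-1}\sum_{i\le n}Ef(X_i)$. For $\mathcal F_0\subset\mathcal F$ put:

$$M_n(\mathcal F_0)=\sup_{f\in\mathcal F_0}\Big|\frac1n\sum_{i=1}^nf(X_i)-c_n(f)\Big|.$$

A cover counted by $N_n(\varepsilon)$ depends on the sample, so it cannot be used directly in a union bound. The next theorem supplies a non-random substitute.

**Theorem 3.1.** *Let $w_n\ge1$ be non-random, with $w_n=o(n)$.*

*(a) Suppose that (2.2) and (2.3) hold with $\tau_n$ and $v_n$ replaced by their expectations. Then there are non-random finite classes $\mathcal F_n\subset\mathcal F$ such that:*

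$$\log|\mathcal F_n|=o(n)\qquad\text{and}\qquad E\big(M_n(\mathcal F)-M_n(\mathcal F_n)\big)\to0.$$

*Thus $EM_n(\mathcal F)\to0$ if and only if this convergence holds along every sequence of non-random subclasses of subexponential size.*

*(b) Suppose instead that for all $\gamma>0$:*

$$\limsup_{n\to\infty}\frac1n\log\sup_{f\in\mathcal F}P\big\{M_n(\{f\})>\gamma\big\}<0.\tag{3.1}$$

*Then $M_n(\mathcal F)\to0$ a.s. on the event where (2.2) and (2.3) hold.*

**Lemma 3.2.** *For every $0<\gamma<1$ there are $m$, $n_0$ and $\eta>0$, depending only on $\gamma$, with the following property. If $n\ge n_0$, $\kappa\ge1$, $E\tau_n(\kappa)\le\eta$ and $\kappa(1+Ev_n(m))\le\eta n$, then some non-random $\mathcal F_0\subset\mathcal F$ satisfies:*

$$|\mathcal F_0|\le e^{\gamma n},\qquad P\{M_n(\mathcal F)-M_n(\mathcal F_0)>\gamma\}\le\gamma.$$

**Proof.** *Step 1.* We approximate the time averages by a thin tangent sample. Let $\{X_i'\}$ be tangent to the truncated sequence in (2.8). Put $t=\alpha/(\kappa+1)$, where $0<\alpha\le\gamma/14$ will be chosen below. Let $A\subset\{1,\dots,n\}$ contain each index with probability $t$, independently of everything else. Define:

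$$Y=\big(A,(X_i')_{i\in A}\big),\qquad Y(f)=\frac1{tn}\sum_{i\in A}f(X_i'),\qquad\Theta=\sup_f\Big|Y(f)-\frac1n\sum_{i=1}^nf(X_i)\Big|.$$

Let $x_1,\dots,x_s$ be fixed points with shattering number $v$. Apply Theorem 2.2 with $\kappa=1$ to independent variables equal to $x_j$ or $\Delta$ with probability $1/2$ each. For a Rademacher sequence $\{\varepsilon_j\}$ this gives:

$$E\sup_f\Big|\sum_{j\le s}\varepsilon_jf(x_j)\Big|\le2C\sqrt{s(1+v)}+40s/m.$$

By Lemma 2.4, applied to each $\mathcal G_l$, the shattering number $v'$ of $(X_i')_{i\in A}$ satisfies:

$$(1+Ev')/(tn)\le m(2\eta/\alpha+224\alpha).$$

Given $\mathcal A_n$, the processes $f\mapsto1_A(i)f(X_i')$ are independent with means $t\tilde\nu_if$. Ordinary symmetrization and the Cauchy-Schwarz inequality therefore yield:

$$E\sup_f\Big|Y(f)-\frac1n\sum_i\tilde\nu_if\Big|\le4C\sqrt{m(2\eta/\alpha+224\alpha)}+80/m.$$

To bound $E\Theta$ we add $ED_n+E\tau_n(\kappa)$, which is at most $C\sqrt\eta+20/m+3\eta$. Choosing first $m$, then $\alpha$, and then $\eta$, we obtain $E\Theta\le\gamma^2/24$.

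*Step 2.* We remove the randomness by a random coding argument. Enumerate $\mathcal F$. For each possible value $y$ of $Y$, let $f_y$ be the first $f$ for which $|y(f)-c_n(f)|$ is within $\gamma/3$ of its supremum. Call $y$ *good* for the observed path if $M_n(\{f_y\})\ge M_n(\mathcal F)-\gamma$. If $\Theta\le\gamma/3$, then $Y$ is good.

By Markov's inequality, $P(\Theta>\gamma/3\mid\mathcal A_n)\le1/4$ outside an event of probability at most $\gamma/2$. Outside that event, the conditional probability that $Y$ is good and $|A|\le2tn$ is at least $1/4$.

Let $\rho$ be the non-random law which $Y$ would have if the $X_i'$ were independent with laws $\tilde Q_i$. By (2.8), the conditional law of $Y$ is at most $e^{2\alpha n}\rho$ on $\{|A|\le2tn\}$. Thus, outside the exceptional event, the good values have $\rho$-measure at least $e^{-2\alpha n}/4$.

Draw $\lfloor e^{\gamma n}\rfloor$ independent values from $\rho$. Since $2\alpha<\gamma$, for $n\ge n_0$ the overall probability that none is good is at most $\gamma$. By Fubini's theorem some fixed choice of these values has the same property. Let $\mathcal F_0$ consist of the corresponding functions $f_y$. □

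**Proof of Theorem 3.1.** (a) For each $\gamma$, Lemma 3.2 applies with $\kappa=Kw_n$, for a suitable $K$ and all large $n$. Let $\gamma$ tend to zero sufficiently slowly with $n$.

(b) Fix $\gamma_0>0$. By (3.1), choose $0<\gamma\le\min(\gamma_0,1)/2$ such that $\sup_fP\{M_n(\{f\})>\gamma_0/2\}\le e^{-2\gamma n}$ for large $n$. Take $m$ and $\eta$ from Lemma 3.2. For an integer $K\ge1$ put $\kappa=Kw_n$ and:

$$\Omega_n=\{M_n(\mathcal F)>\gamma_0,\ \tau_n(\kappa)\le\eta/3,\ \kappa(1+v_n(m))\le\eta n/2\}.$$

Suppose that $n$ is large and $P(\Omega_n)\ge e^{-\eta^2n/9}$. By Lemma 2.7, Lemma 3.2 applies under $\bar P$ with $\kappa+1$. It gives a class $\mathcal F_0$ of size at most $e^{\gamma n}$ with $\bar P\{M_n(\mathcal F_0)>\gamma_0/2\}\ge1/2$. Hence:

$$P(\Omega_n)\le2P\{M_n(\mathcal F_0)>\gamma_0/2\}\le2e^{-\gamma n}.$$

In either case $P(\Omega_n)$ is exponentially small. Conclude as in the proof of Theorem 2.1. □

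## 4. Uniform ergodic theorems for absolutely regular systems and operators

We return to Theorem 1.1, with $c_n(f)=n^{-1}\sum_{i\le n}Ef(X_i)$. The sequence may be $X_i=g\circ T^{i-1}$ for a transformation $T$, or $X_i=T^{i-1}(g)$ for a possibly non-linear operator. Its mixing coefficients are:

$$\beta_k=\sup_{l\ge1}E\big\|\mathcal L\big((X_i)_{i>l+k}\mid X_1,\dots,X_l\big)-\mathcal L\big((X_i)_{i>l+k}\big)\big\|.$$

No densities are assumed in this section.

**Theorem 4.1.** *For all $n,m,k\ge1$:*

$$EM_n(\mathcal F)\le C\sqrt{\frac{(k+1)(1+Ev_n(m))}n}+\frac{20}m+5\beta_k.\tag{4.1}$$

*Hence, if $\beta_k\to0$ and $Ev_n(m)=o(n)$ for all $m$, then (1.1) holds in mean. It holds a.s. if, in addition, the sequence is stationary or $\sum_k\beta_k/k<\infty$.*

**Proof.** Split the indices into residue classes modulo $k+1$. Give each subsequence its natural filtration, and let $Q_i$ be the law of $X_i$. Then $E\|\nu_i-Q_i\|\le\beta_k$ and $\nu_i\{r_i>e\}\le2\|\nu_i-Q_i\|$.

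Apply Theorem 2.2 with $\kappa=1$ to each subsequence. Its last term is at most $4\beta_k$, and changing the centering costs at most $\beta_k$. The lengths $n_j$ of the subsequences satisfy $\sum_j\sqrt{n_j}\le\sqrt{(k+1)n}$. This proves (4.1) and convergence in mean. In the stationary case $nM_n(\mathcal F)$ is subadditive, and Kingman's theorem gives a.s. convergence.

Now suppose that $\sum\beta_k/k<\infty$. Divide $\{1,\dots,n\}$ into consecutive blocks of length $q=\lceil\sqrt n\rceil$, the last possibly shorter. Let $J$ be the union of the odd blocks, or of the even blocks, and put:

$$\Phi=\sup_f\Big|\sum_{i\in J}\big(f(X_i)-Ef(X_i)\big)\Big|.$$

Replacing $X_i$ by $\Delta$ outside $J$ in (4.1) shows that $E\Phi=o(n)$.

By Berbee's coupling lemma [5], the blocks in $J$ have mutually independent copies, each differing from its original with probability at most $\beta_q$. If $\Phi^*$ is formed from these copies, then $E|\Phi-\Phi^*|\le n\beta_q$. Markov's inequality, together with the bounded differences inequality for $\Phi^*$, gives for $\gamma>0$ and large $n$:

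$$P\{\Phi>3\gamma n\}\le\beta_q/\gamma+\exp(-2\gamma^2n/q).$$

Since $\beta_k$ is non-increasing, this is summable along $n=\lfloor b^j\rfloor$ for every $b>1$. Thus $M_n(\mathcal F)\to0$ a.s. along each such sequence. As $nM_n(\mathcal F)$ changes by at most one at each step, letting $b\downarrow1$ completes the proof. □

**Remarks.**

1. By (2.1), Theorem 4.1 contains Theorem 1.1. The hypothesis $n\beta_{w_n}\to0$ implies $\beta_n=o(1/n)$, so the operator theorem of [17] holds almost surely as well as in probability.

2. The constant in (4.1) is universal. Hence convergence in mean is uniform over any family of factorizations or initial functions $g$ for which $\beta_k\to0$ and $Ev_n(m)/n\to0$ uniformly. In our setting this removes the weight and the rate from Theorems 3.2 and 4.2 of [17].

3. Convergence in mean in this section can also be reached directly by Berbee's coupling; compare [2]. For a single function, the series condition goes back to Berbee [6].

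## 5. Optimality of the weight

We finally show that the first term of (2.4) has the correct order, and that $o(n/w_n)$ cannot be replaced by $O(n/w_n)$ in (2.3). The construction adapts known lower bounds in online learning [4,11].

**Theorem 5.1.** *(a) For integers $1\le d\le n$ and real $\kappa\ge1$, there are a sequence and a class of indicators with $r_i\le e^\kappa$, $v_n(1)\le d$, and:*

$$ED_n\ge\tfrac17\min\big\{1,\sqrt{\kappa d/n}\big\}.$$

*(b) Let $w_n\ge1$ and $n/w_n$ both be non-decreasing and tend to infinity. There are a sequence and a countable class of indicators satisfying (3.1) with $c_n=0$, and:*

$$r_n\le e^{w_n},\qquad v_n(m)\le\frac{4n}{w_n},\qquad\log N_n(\varepsilon)\le\frac{4n}{w_n}\log(w_n+2)$$

*for all $n,m,\varepsilon$, such that $\limsup D_n\ge1/4$ and $\limsup M_n(\mathcal F)\ge1/2$.*

**Proof.** An *experiment* of depth $L$ and width $s$ has $L$ stages. At stage $l$ we observe $s$ words $b_1\cdots b_{l-1}\xi$, each with a fresh fair sign $\xi$. We then let $b_l$ be the majority of these signs, with ties resolved as $+$. With the natural filtration and $Q_i$ uniform on words of length $l$, we have $r_i\le2^{l-1}$.

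A *branch* is the set of non-empty prefixes of a word of length $L$. Run independent experiments consecutively on disjoint copies of the set of words, and put $X_i=\Delta$ and $Q_i=\delta_\Delta$ at unused times. Let $\mathcal F$ be the indicators of finite unions of branches from distinct copies.

No two words in one copy are shattered. If one is a prefix of the other, a branch cannot contain only the longer word. Otherwise it cannot contain both. Hence $v_n(m)$ is at most the number of experiments begun by time $n$.

(a) Run $d$ experiments with $L=\min\{\lceil\kappa\rceil,\lfloor n/d\rfloor\}$ and $s=\lfloor n/(dL)\rfloor$. Take the union of the realized branches $b_1\cdots b_L$. Each stage contributes to the centered sum half the absolute value of a sum of $s$ signs, which has mean at least $\sqrt{s/12}$. Thus:

$$nED_n\ge dL\sqrt{s/12}\ge\sqrt{dLn/24}.$$

Since $L\ge\min\{\kappa,n/(2d)\}$, the claim follows.

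(b) Choose $n_j$ with $n_{j+1}\ge2n_j$, such that $a_j=n_j/w_{n_j}$ satisfies $a_1\ge1$ and $a_{j+1}\ge2a_j$. Fill the times in $(n_j,2n_j]$ with experiments of width one and depth $\lceil w_{n_j}\rceil$, the last possibly shorter. This requires at most $2a_j$ experiments. The number $k_n$ begun by time $n$ is therefore at most $4n/w_n$.

The words observed in one experiment form a chain, on which $\mathcal F$ has at most $w_n+2$ traces. The three stated bounds follow.

The union of the realized branches up to time $2n_j$ has $f(X_i)=1$ and $\nu_if=1/2$ at every used time $i\le2n_j$. Hence $D_{2n_j}\ge1/4$ and $M_{2n_j}(\mathcal F)\ge1/2$.

For a fixed $f$, the numbers of visits to $\{f=1\}$ in different experiments are independent. Each is at least $h$ with probability at most $2^{-h}$. The exponential Markov inequality with base $3/2$ gives:

$$P\Big\{\sum_{i\le n}f(X_i)>\gamma n\Big\}\le4^{k_n}(2/3)^{\gamma n}.$$

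Since $k_n=o(n)$, this proves (3.1). □

In (b) we have $\log N_n(\varepsilon)=o(n)$. So for these unbounded weights the unweighted entropy condition is insufficient, and the weight in the entropy form of (2.3) is optimal up to a factor of order $\log w_n$.
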